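\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Existence, bounded variation and fragmentation rate of optimal controls for a class of nonconvex parabolic problems with mixed pointwise constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} {\small We study a semilinear parabolic control problem with a scalar control and one regular mixed pointwise constraint with bounded sections. The data are of class $C^3$ and need not be convex. We prove that optimal controls exist under a pointwise condition involving the multiplier of the constraint. For autonomous nondegenerate data, this condition is necessary and sufficient for the solvability of a natural family of problems. Under a uniform monotone version of it, every $L^1$-locally optimal control and its multiplier have locally bounded variation in time when the diffusion coefficients are measurable, and in space-time when they are H\"older continuous. For nondegenerate data they are also locally H\"older continuous outside a closed null set. Under the same monotonicity condition and with diffusivity $\varepsilon^2$, the interior variation of globally optimal controls is $O(1)$ in time and $O(1/\varepsilon)$ in space. The order $1/\varepsilon$ is attained in regions where the problem without diffusion has no solution.}

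\section{Introduction}

Fix $T>0$ and a bounded domain $\Omega\subset\R^N$, $N\ge1$, and write $z=(x,t)$ for the points of $Q=\Omega\times(0,T)$. Problem $(P)$ asks for a control $u\in L^\infty(Q)$ and a state $y\in L^\infty(Q)$ such that
\begin{align}
&J(y,u):=\int_Q L(z,y,u)\,dz\to\inf,\\
&y_t+Ay+f(z,y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0,\label{state}\\
&g(z,y(z),u(z))\le0\quad\text{for a.a. }z\in Q.
\end{align}
Here $y_0\in L^\infty(\Omega)$, $Ay=-\sum_{i,j}D_j(a_{ij}(x)D_iy)$, and \eqref{state} is understood in the weak sense.

The numerical analysis of such problems rests on the regularity of optimal controls and multipliers. H\"older continuity results were obtained by R\"osch and Tr\"oltzsch \cite{RT}, by Casas and Tr\"oltzsch \cite{CT}, and by Khanh and Kien \cite{KK}, whose paper is our starting point. All of them use strong convexity of the cost in $u$, which makes the control a Lipschitz function of the state and the adjoint state. Without convexity this function is set-valued, and the Filippov--Cesari existence theory \cite{Ces} does not apply either. Existence can sometimes be recovered from the maximum principle for relaxed controls, as in Lou \cite{Lou}.

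The closest nonconvex results concern bilinear control. Mazari, Nadin and Privat \cite{MNP} found that diffusion can give a sign to the second variation on oscillating perturbations, and so force optimal controls to be bang-bang. For their elliptic model with diffusivity $\varepsilon^2$, they also bounded the total variation of optimal controls from below by $c/\varepsilon$. Parabolic bang-bang theorems followed in \cite{M1,M2}. Ferreri, Mazari-Fouquer and Prunier \cite{FMP} studied the regularity of the interfaces in the elliptic case, building on work on unstable free boundaries such as \cite{MW,CKT}.

We develop an existence and regularity theory for general nonconvex $L$ and $g$, assuming that the sets $\{u:g\le0\}$ are bounded and that $g_u\ne0$ on their boundaries. The decisive quantity is $\eta=L_y+eg_y$, the source term of the adjoint equation, where $e$ is the multiplier. Roughly speaking, convexity can be replaced by the following requirement: \emph{if two control values both maximize the Hamiltonian, then $\eta$ is smaller at the larger one.} Through the term $eg_y$, a mixed constraint can produce this property for a cost $L_0(z,y)+\ell(u)$, whereas a pure control constraint cannot. The results are as follows.
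\begin{itemize}
\item A weak form $(H4)$ of the requirement implies existence (Theorem \ref{T1}). For autonomous nondegenerate data it is the exact condition for solvability under all translations and simple perturbations of the data (Theorem \ref{T2}).
\item A uniform form $(H4')$ implies that $L^1$-locally optimal controls and their multipliers have locally bounded variation in time, and also in space if the $a_{ij}$ are H\"older continuous (Theorem \ref{T3}). Nothing is assumed about the switching set or the number of maximizers. For nondegenerate data, interior H\"older continuity survives outside a closed null set (Theorem \ref{T4}).
\item For $A=-\varepsilon^2\Delta$ and under $(H4')$, the interior time variation of globally optimal controls stays bounded as $\varepsilon\to0$. Where the problem without diffusion has no solution, the spatial variation is of exact order $1/\varepsilon$ and is uniformly distributed down to a multiple of the scale $\varepsilon$ (Theorem \ref{T5}).
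\end{itemize}

The existence proof exploits the instability discovered in \cite{MNP}, but uses positivity of the heat kernel instead of oscillating expansions. The main difficulty is the estimate in time, since bounded controls do not in general give states that are Lipschitz in $t$. Following an idea of Cinti, Serra and Valdinoci \cite{CSV} for nonlocal minimal surfaces, we compare a minimizer with its translate and bound the interaction between upward and downward changes. The heat kernel does not couple distinct points at equal times, so this bound does not directly control the variation. A stopping-time argument closes the gap.

Section 2 collects the tools and Section 3 treats existence. Regularity is the subject of Section 4, and small diffusion that of Section 5.

\section{Some auxiliary facts}

A \emph{cylinder of size $r$} is a set $P=B\times I$, where $B$ is an open cube of side $r$ and $I$ is an open interval of length $r^2$. For $d>0$ let
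$$Q^d=\{(x,t)\in Q:\dist(x,\partial\Omega)>d,\ d<t<T-d\}.$$
The positive constants $c$, $C$ and $r_0\le1$ may depend on $N$, $T$, $d$, $\|y_0\|_\infty$, and the bounds on the data given by the hypotheses below. In estimates on cylinders they do not depend otherwise on $\Omega$. We decrease $r_0$ whenever necessary. Integrals without a domain are over $Q$.

\subsection{The heat kernel}

\noindent$(H1)$ The coefficients $a_{ij}=a_{ji}\in L^\infty(\Omega)$ are uniformly elliptic.

\medskip
The Dirichlet heat kernel $k_t(x,x')$ of $A$ is symmetric and nonnegative, $\int_\Omega k_t\,dx'\le1$, and
\begin{equation}\label{upper}
k_t(x,x')+t|\partial_tk_t(x,x')|\le Ct^{-N/2}e^{-c|x-x'|^2/t};
\end{equation}
see \cite{Ar} and \cite[Chapter 6]{Ou}. If $B\subset\Omega$ is a cube of side $r$ with $\dist(B,\partial\Omega)\ge2Nr$, then \cite[Lemma 5.1]{FS} and domain monotonicity give
\begin{equation}\label{lower}
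k_t(x,x')\ge cr^{-N}\qquad\text{for }x,x'\in B,\quad r^2/12\le t\le2r^2.
\end{equation}
Put $Gw(x,t)=\int_0^t\int_\Omega k_{t-s}(x,x')w(x',s)\,dx'ds$, and let $G^*$ be the adjoint of $G$ in $L^2(Q)$. The operator $K=G+G^*$ has kernel $k_{|t-s|}$.

For a cylinder $P$ of size $r$, let $\mathcal D_j$ be its partition into cylinders of size $r_j=2^{-j}r$. If $w\ge0$ is bounded and vanishes outside $P$, set
$$\mathcal R(w)=\sum_{j\ge0}r_j^{1-N}\sum_{P'\in\mathcal D_j}\Big(\int_{P'}w\Big)^2 .$$

\begin{lemma}\label{L1}
If $P\subset Q$, then $\|Kw\|_2^2\le C\mathcal R(w)$. If $P\subset Q^d$ and $r\le r_0$, then
\begin{equation}\label{gain}
\Big(\int w\Big)^2\le Cr^N\int wGw,\qquad \mathcal R(w)\le Cr\int wGw.
\end{equation}
\end{lemma}

\begin{proof}
Let $l=\max\{|x-x'|_\infty,|t-t'|^{1/2}\}$. For $\tau\ge|t-t'|$, \eqref{upper} gives $k_\tau(x,x')\le C\tau^{-1/2}l^{1-N}$. By the semigroup property, the kernels of $G^*G$ and $GG^*$ are therefore at most $\int_{|t-t'|}^{2T}k_\tau\,d\tau\le Cl^{1-N}$. Two points of $P$ with $r_{j+1}<l\le r_j$ lie in equal or adjacent members of $\mathcal D_j$. Summing over $j$ proves the first assertion.

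Let $t_1=\sup I+r^2$. The energy identity gives $\frac12\|Gw(t_1)\|^2_{L^2(\Omega)}\le\int wGw$, and \eqref{lower} gives $Gw(\cdot,t_1)\ge cr^{-N}\int w$ on $B$. This is the first inequality in \eqref{gain}. Applying it to each $\chi_{P'}w$ and using $k\ge0$, we get $\mathcal R(w)\le C\sum_jr_j\int wGw$.
\end{proof}

\subsection{Differences in time}

For $0<h<d$ write $\phi^h(x,t)=\phi(x,t+h)$ and $\delta\phi=\phi^h-\phi$. On a cylinder $P=B\times I\subset Q^d$ of size $r\le r_0$, define
$$d_P(z)=\min\{\dist(x,\partial B),\dist(t,\partial I)^{1/2}\},\qquad\lambda_P=d_P^{-1/4}.$$
Then $\lambda_P\ge1$ and $\|\lambda_P\|_{L^2(P)}\le C$.

\begin{lemma}\label{L2}
For $\phi\in L^\infty(Q)$ we have, on $P$,
$$|\delta G\phi-G(\chi_P\delta\phi)|+|\delta G^*\phi-G^*(\chi_P\delta\phi)|\le Ch\lambda_P\|\phi\|_\infty.$$
\end{lemma}

\begin{proof}
Extend $\phi$ by zero and fix $(x,t)\in P$. The first difference equals
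$$\int_\Omega\int_\R m_{x'}(s)\,\delta\phi(x',s)\,ds\,dx',\qquad m_{x'}(s)=k_{t-s}(x,x')\chi_{(-T,s_*)}(s),$$
where $s_*=\inf I$ if $x'\in B$ and $s_*=t$ otherwise. Moving the difference onto $m_{x'}$, we bound the inner integral by $h\|\phi\|_\infty\operatorname{Var}m_{x'}$.

Let $\xi=|x-x'|$. In both cases $t-s_*+\xi^2\ge d_P^2$. For $\tau\le2T$, \eqref{upper} gives
$$k_\tau+(\tau+\xi^2)|\partial_\tau k_\tau|\le C(\tau+\xi^2)^{-N/2}e^{-c\xi^2}.$$
Hence $\operatorname{Var}m_{x'}\le C(d_P+\xi)^{-N}e^{-c\xi^2}$. The integral of this over $x'$ is at most $C(1+|\log d_P|)\le C\lambda_P$. The argument for $G^*$ is the same, with times after $t$.
\end{proof}

The next lemma says that a bounded function can have large variation in time only if its upward and downward changes interact strongly through the heat kernel.

\begin{lemma}\label{L3}
Let $v$ be measurable with $|v|\le b$ on $Q$, and put $\mathcal I(P)=\int_P(\delta v)^+K\big(\chi_P(\delta v)^-\big)$. Then
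$$\Big(\int_P|\delta v|\Big)^2\le Cr^N\Big(bh\int_P|\delta v|+\mathcal I(P)\Big).$$
\end{lemma}

\begin{proof}
For every interval $J\subset I$ we have $|\int_J\delta v\,dt|\le2bh$. Fix $\theta\ge4bh$ and apply the following procedure, starting from $P$.

Given a cylinder $B'\times I'$ of size $s$, divide $I'$ into twelve equal intervals. If $\int_{B'\times J}|\delta v|\le\theta s^N$ for each of them, stop. Otherwise choose one, $J$, for which this fails. Then
$$\int_{B'\times J}(\delta v)^\pm\ge\tfrac12(\theta-2bh)s^N\ge\tfrac14\theta s^N .$$
Let $I''$ consist of three consecutive intervals of the division, including $J$ and its neighbours. Times in $J$ and in $I'\setminus I''$ differ by at least $s^2/12$. So \eqref{lower} gives, for both signs,
\begin{equation}\label{disc}
K\big(\chi_P(\delta v)^\pm\big)\ge c\theta\quad\text{on }B'\times(I'\setminus I'').
\end{equation}
Discard this set. Continue with the $2^N$ cylinders $B''\times I''$ of size $s/2$, where $B''$ runs over the dyadic children of $B'$.

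The procedure terminates, since it stops once $2bs^2\le\theta$. Each cube carries only one time interval, so the cylinders at which it stops have disjoint bases. They contribute at most $12\theta r^N$ to $\int_P|\delta v|$. On the discarded sets we use \eqref{disc} and the symmetry of $K$. This gives
$$\int_P|\delta v|\le12\theta r^N+C\theta^{-1}\mathcal I(P).$$
If $\int_P|\delta v|\ge96\,bhr^N$, take $\theta=(24r^N)^{-1}\int_P|\delta v|$. Otherwise the assertion is immediate.
\end{proof}

\subsection{Relaxed controls and the increment of the cost}

In the next two hypotheses, $z$ ranges over a connected open neighbourhood of $\overline Q$.

\medskip
\noindent$(H2)$ $L$, $f$ and $g$ are of class $C^3$, and $yf(z,y)\ge-C_0(1+y^2)$.

\noindent$(H3)$ The set $U(z,y)=\{u:g(z,y,u)\le0\}$ is nonempty and contained in $\{|u|\le C_0(1+|y|)\}$, and $g_u\ne0$ wherever $g=0$.

\medskip
For $\omega=(z,y,p)\in\overline Q\times\R^2$, let $M(\omega)$ be the set of maximizers of $pu-L(z,y,u)$ over $U(z,y)$. Define the $C^2$ functions
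$$e(\omega,u)=\frac{(p-L_u)g_u}{g_u^2+g^2},\qquad\eta(\omega,u)=L_y+e(\omega,u)g_y .$$
For $u\in M(\omega)$, the number $e=e(\omega,u)$ is the unique one with
\begin{equation}\label{kkt}
L_u-p+eg_u=0,\qquad e\ge0,\qquad eg=0.
\end{equation}

By $(H3)$ and the implicit function theorem, $U=\bigcup_{i=1}^n[a_i,b_i]$ with $n$ fixed and with $C^3$ functions $a_1<b_1<\dots<a_n<b_n$ of $(z,y)$. Let $V=\bigcup_i[2i-1,2i]$, and let $\sigma(z,y,\cdot):V\to U(z,y)$ be the increasing bijection which is affine on each interval. Put
$$F=\sigma-f,\qquad\Lambda=L(z,y,\sigma),\qquad H(\omega,v)=pF(z,y,v)-\Lambda(z,y,v).$$
On bounded sets, $H$ and its derivatives in $\omega$ up to order two are bounded and Lipschitz in $v$, and
\begin{equation}\label{mono}
c(v'-v)\le F(z,y,v')-F(z,y,v)\le C(v'-v)\qquad\text{for }v\le v'.
\end{equation}
Let $\mathcal M(\omega)$ be the set of maximizers of $H(\omega,\cdot)$, which $\sigma$ maps onto $M(\omega)$. If $v\in\mathcal M(\omega)$ and $e>0$, then $v$ is an endpoint of $V$, so $g_y+g_u\sigma_y=0$. Together with \eqref{kkt}, this gives
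\begin{equation}\label{Hy}
H_y(\omega,v)=-\eta(\omega,\sigma(z,y,v))-pf_y(z,y)\qquad\text{for all }v\in\mathcal M(\omega).
\end{equation}

The substitution $u=\sigma(z,y,v)$ turns $(P)$ into the minimization of $\int\Lambda$ over measurable $v:Q\to V$. A \emph{relaxed control} is a measurable family $\nu=(\nu_z)$ of probability measures on $V$. A function of $v$ evaluated at $\nu$ means its integral against $\nu_z$. The state and adjoint state of $\nu$ solve, with zero Dirichlet data,
$$y_t+Ay=F(z,y,\nu),\quad y(0)=y_0;\qquad-\varphi_t+A\varphi=H_y(z,y,\varphi,\nu),\quad\varphi(T)=0 .$$
Since $yF\le C(1+y^2)$, the comparison principle gives unique bounded solutions, with bounds independent of $\nu$. They are locally H\"older continuous in $Q$ \cite[Chapter VI]{Li}. We write $\omega(z)=(z,y(z),\varphi(z))$.

Relaxed controls form a weak-$*$ compact set in which ordinary controls are dense \cite[Chapter IV]{Wa}. By the Aubin--Lions lemma, $J(\nu)=\int\Lambda(z,y,\nu)$ is continuous on this set. Hence a relaxed minimizer exists, and its cost is $\inf(P)$.

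A feasible pair $(\bar y,\bar u)$ is an \emph{$L^1$-local solution} if it minimizes $J$ among the feasible pairs with $\|u-\bar u\|_1\le R_*$, for some $R_*\in(0,\infty]$.

\begin{lemma}\label{L4}
Let $\nu,\nu'$ be relaxed controls, and let $y,\varphi,\omega$ belong to $\nu$. Put
$$D=H(\omega,\nu)-H(\omega,\nu'),\quad\alpha=F(z,y,\nu')-F(z,y,\nu),\quad\beta=H_y(\omega,\nu')-H_y(\omega,\nu).$$
Then
\begin{equation}\label{incr}
\Big|J(\nu')-J(\nu)-\int D+\int\beta\,G\alpha\Big|\le C\big\|K(|\alpha|+|\beta|)\big\|_2^2.
\end{equation}
If $\nu$ is a relaxed minimizer or represents an $L^1$-local solution, then $\nu_z$ is concentrated on $\mathcal M(\omega(z))$ for a.a. $z$.
\end{lemma}

\begin{proof}
Let $y'$ be the state of $\nu'$. The difference $\zeta=y'-y$ solves $\zeta_t+A\zeta=\alpha+q\zeta$, $\zeta(0)=0$, with $|q|\le C$. Hence $|\zeta|\le CG|\alpha|$ and $|\zeta-G\alpha|\le CG^2|\alpha|$. Testing the adjoint equation with $\zeta$, we find
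$$J(\nu')-J(\nu)=\int\big[H(\omega,\nu)+H_y(\omega,\nu)\zeta-H(z,y',\varphi,\nu')\big]=\int\big[D-\beta\zeta+O(\zeta^2)\big].$$
Since $\int|\beta|G^2|\alpha|=\int(G^*|\beta|)(G|\alpha|)$, \eqref{incr} follows.

The bound on $\zeta$ also shows that changing an ordinary control $v$ on a set $E$ changes $u$ by at most $C|E|$ in $L^1$. So changes on small sets are admissible for local solutions. Replace $\nu$ by a fixed $v\in V$ on such a set. Then \eqref{incr} gives $\int_ED\ge-C|E|\,\|K\chi_E\|_\infty$. By \eqref{upper}, $\|K\chi_E\|_\infty\to0$ as $|E|\to0$. Therefore $H(\omega,\nu)\ge H(\omega,v)$ a.e., and we let $v$ run through a countable dense subset of $V$.
\end{proof}

\section{A criterion for the existence of optimal solutions}

We shall use the following hypotheses, for all $\omega\in\overline Q\times\R^2$. A single point counts as an interval.

\medskip
\noindent$(H4)$ If $M(\omega)$ is not an interval, then $\eta(\omega,\cdot)$ does not agree on $M(\omega)$ with a nondecreasing affine function.

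\noindent$(H5)$ For every $u\in M(\omega)$, either $e(\omega,u)>0$ or $L_{uu}(z,y,u)>0$.

\medskip
Hypothesis $(H4)$ is vacuous when $L$ is convex in $u$ and $U$ is an interval. When $M(\omega)=\{u_1<u_2\}$, it says that $\eta(\omega,u_2)<\eta(\omega,u_1)$. Hypothesis $(H5)$ is the nondegeneracy mentioned in the introduction. It means that $H_v\ne0$ or $H_{vv}<0$ at each maximizer.

\begin{example}\label{E1}
Let $L=L_0(z,y)+\ell(u)$ with $\ell''<0$, and let $g=(u-\lambda y)^2-1$. The maximizers are endpoints of $U$, $(H5)$ holds, and $\eta=\partial_yL_0+\lambda(\ell'(u)-p)$ on $M$. Thus $(H4)$ holds if and only if $\lambda>0$. In particular, it fails for the pure control constraint $|u|\le1$.
\end{example}

\begin{theorem}\label{T1}
Under $(H1)$--$(H4)$, problem $(P)$ has a globally optimal solution.
\end{theorem}

\begin{proof}
Let $\nu$ be a relaxed minimizer with associated $y,\varphi,\omega$, and let $\bar u=\sigma(z,y,\nu)$. On $M(\omega(z))$ the function $L$ is affine in $u$, with slope $\varphi(z)$. By Lemma \ref{L4}, any relaxed control concentrated on $\mathcal M(\omega(z))$ and having the same mean $\bar u$ therefore has the same state and cost as $\nu$. So it suffices to show that $E=\{z:\bar u(z)\notin M(\omega(z))\}$ is a null set. Suppose that $|E|>0$.

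\smallskip\noindent{\bf Step 1.} \emph{Choice of two measures.}
For $z\in E$, the set $M=M(\omega(z))$ is not an interval and $\bar u(z)$ is interior to $\co M$. By $(H4)$, the planar set $\co\{(u,\eta(\omega(z),u)):u\in M\}$ either is a segment of negative slope or has nonempty interior. In both cases it contains points $(\bar u(z),\eta_0)$ and $(u_1,\eta_1)$ with $u_1>\bar u(z)$ and $\eta_1<\eta_0$. By \eqref{Hy}, there are probability measures $\mu_z,\mu'_z$ on $\mathcal M(\omega(z))$ with
$$F(z,y,\nu)=F(z,y,\mu)<F(z,y,\mu'),\qquad H_y(\omega,\mu)<H_y(\omega,\mu').$$
All these conditions are expressed by Carath\'eodory functions of $(z,\mu_z,\mu'_z)$. The measures can therefore be chosen measurably \cite[Theorem III.22]{CV}.

Set $\mu=\nu$ outside $E$. Then $\mu$ is a relaxed minimizer with state $y$. Let $\tilde\varphi$ be its adjoint state. For a.a. $z\in E$, the support of $\mu_z$ contains two points, and by Lemma \ref{L4} they maximize $H$ both for $p=\varphi(z)$ and for $p=\tilde\varphi(z)$. By \eqref{mono}, $\tilde\varphi=\varphi$ a.e. on $E$. Consequently, for the pair $(\mu,\mu')$ we have $D=0$, $\alpha>0$ and $\beta>0$ a.e. on $E$.

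\smallskip\noindent{\bf Step 2.} \emph{A better control.}
Choose $\gamma,d>0$ so that $E'=\{z\in E\cap Q^d:\alpha,\beta\ge\gamma\}$ has positive measure. For every small $r$ there is a cylinder $P\subset Q^d$ of size $r$ with $|E'\cap P|>0$. Replace $\mu$ by $\mu'$ on $E'\cap P$, and let $w=\chi_{E'\cap P}$. By \eqref{incr} and Lemma \ref{L1}, the increment of the cost is at most $(Cr-\gamma^2)\int wGw$. This is negative for small $r$, which is a contradiction.
\end{proof}

\begin{theorem}\label{T2}
Suppose that $(H1)$--$(H3)$ and $(H5)$ hold, and that $L$ and $g$ do not depend on $z$. Then $(H4)$ holds if and only if, for all real $y_*,p_*,c_0,c_1,c_2$, problem $(P)$ has a solution for the data
$$y_0=0,\qquad f\equiv c_0,\qquad\tilde g=g(y_*+y,u),\qquad\tilde L=L(y_*+y,u)-p_*u+c_1y+c_2y^2 .$$
\end{theorem}

\begin{proof}
These modifications translate $(y,p)$ and add a function of $y$ to $\eta$. They preserve $(H2)$--$(H4)$, so one implication follows from Theorem \ref{T1}.

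Suppose that $(H4)$ fails at $(y_*,p_*)$. After the translation we may assume $y_*=p_*=0$. Then $\eta=\eta_0+\kappa u$ on $M=M(0,0)$ with $\kappa\ge0$, and we can fix $c_0\in\co M\setminus M$. Let $L_*=\min_{U(0)}L(0,\cdot)$ and
$$\Psi(y,v)=\Lambda(y,v)-L_*-\big(\eta_0+\kappa\sigma(y,v)\big)y .$$
By $(H5)$, the set $\mathcal M=\mathcal M(0,0)$ is finite and $\Psi(0,v)\ge c\dist(v,\mathcal M)^2$. By \eqref{Hy}, $\Psi_y(0,\cdot)$ vanishes on $\mathcal M$, so $|\Psi_y(0,v)|\le C\dist(v,\mathcal M)$. Taylor's formula gives $\Psi\ge-C_1y^2$ on the range of the feasible states. This range does not depend on $c_1$ or $c_2$.

Take $c_1=-\eta_0-\kappa c_0$ and $c_2=C_1+1$. The energy identity gives $\int(u-c_0)y\ge0$, so every feasible pair satisfies
$$\int\tilde L\ge L_*|Q|+\int y^2+\kappa\int(u-c_0)y\ge L_*|Q|+\int y^2 .$$
A constant relaxed control on $\mathcal M$ with mean $c_0$ has state $0$ and cost $L_*|Q|$, which is therefore the infimum. A solution would have $y=0$, hence $u=c_0\in U(0)$ and $L(0,c_0)=L_*$. This contradicts $c_0\notin M$.
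\end{proof}

\section{Bounded variation and H\"older continuity of multipliers and optimal solutions}

For regularity we need a stronger, uniform version of $(H4)$.

\medskip
\noindent$(H4')$ On each bounded subset of $\overline Q\times\R^2$ there are $\kappa,C>0$ such that
$$\eta(\omega,u)-\eta(\omega',u')\ge\kappa(u'-u)-C|\omega'-\omega|\quad\text{whenever }u\in M(\omega),\ u'\in M(\omega'),\ u\le u'.$$

In terms of $v\in\mathcal M(\omega)$ and $v'\in\mathcal M(\omega')$, it implies
\begin{equation}\label{cross}
\sgn(v'-v)\big[H_y(\omega,v')-H_y(\omega,v)\big]\ge c|v'-v|-C|\omega'-\omega|.
\end{equation}
Indeed, if $u,u'$ are ordered like $v,v'$, this follows from \eqref{mono} and \eqref{Hy}. If they are not, then $|v'-v|\le C|\omega'-\omega|$ and \eqref{cross} is trivial.

\begin{lemma}\label{L5}
Assume $(H2)$ and $(H3)$.

\noindent$(i)$ Under $(H5)$, on each bounded set there are $\gamma,C>0$ such that $v\in\mathcal M(\omega)$, $v'\in\mathcal M(\omega')$ and $|v-v'|\le\gamma$ imply $|v-v'|\le C|\omega-\omega'|$.

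\noindent$(ii)$ $(H4')$ holds if $(H5)$ holds and $\eta(\omega,\cdot)$ is strictly decreasing on every $M(\omega)$.

\noindent$(iii)$ $(H4')$ holds if $g=g_0(z,u-\psi(z,y))$ with $\psi\in C^3$ and $L_{yu}+\psi_yL_{uu}<0$ everywhere.
\end{lemma}

\begin{proof}
$(i)$ Otherwise there are sequences $(\omega_j,v_j)$ and $(\omega_j',v_j')$ with a common limit $(\omega,v)$, $v\in\mathcal M(\omega)$, and with $|v_j-v_j'|>j|\omega_j-\omega_j'|$. If $H_v(\omega,v)\ne0$, then $v_j$ and $v'_j$ are the same endpoint for large $j$. If $H_{vv}(\omega,v)<0$, the inequalities
$$H_v(\omega_j,v_j)(v_j'-v_j)\le0\le H_v(\omega_j',v_j')(v_j'-v_j)$$
give $|v_j-v_j'|\le C|\omega_j-\omega_j'|$. Both cases are contradictory.

$(ii)$ Otherwise the inequality in $(H4')$ fails with $\kappa=1/j$ and $C=j$ at some bounded $(\omega_j,u_j)$, $(\omega'_j,u'_j)$. Then $|\omega_j-\omega'_j|\to0$. Along a subsequence we obtain limits $u\le u'$ in $M(\omega)$ with $\eta(\omega,u)\le\eta(\omega,u')$, so $u=u'$. By $(i)$, the differences of $u$ and of $\eta$ are $O(|\omega_j-\omega_j'|)$. The inequality then holds for large $j$, a contradiction.

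$(iii)$ By \eqref{kkt}, $\eta$ agrees on $M(\omega)$ with the $C^1$ function $L_y+\psi_y(L_u-p)$, whose derivative in $u$ is negative.
\end{proof}

Below, $|\partial_t\phi|(S)$ and $|\nabla_x\phi|(S)$ denote the total variations of the distributional derivatives of $\phi$ on an open set $S$.

\begin{theorem}\label{T3}
Suppose that $(H1)$--$(H3)$ and $(H4')$ hold, and let $(\bar y,\bar u)$ be an $L^1$-local solution of $(P)$. Then there are $\varphi,e\in L^\infty(Q)$ with the following properties.

\noindent$(i)$ (optimality system) For a.a. $z$, $\bar u(z)\in M(z,\bar y(z),\varphi(z))$ and \eqref{kkt} holds with $p=\varphi(z)$. Moreover, $\varphi$ is the weak solution, with zero Dirichlet data, of
$$-\varphi_t+A\varphi+f_y\varphi=-L_y-eg_y,\qquad\varphi(T)=0.$$

\noindent$(ii)$ (variation in time) For each $d>0$ there are $r_1,C>0$ such that
$$|\partial_t\bar u|(P)+|\partial_te|(P)\le C$$
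for all cylinders $P\subset Q^d$ of size at most $r_1$.

\noindent$(iii)$ (variation in space) If the $a_{ij}$ are H\"older continuous, then also $|\nabla_x\bar u|(P)+|\nabla_xe|(P)\le C$. In this case $\bar u,e\in BV_{\rm loc}(Q)$.

The same estimates hold for the function $\bar v$ defined by $\bar u=\sigma(z,\bar y,\bar v)$. The constants depend on $R_*$, on the quantities listed at the start of Section 2 and, in $(iii)$, on the H\"older exponent and norms of the $a_{ij}$, but not otherwise on $\Omega$.
\end{theorem}

\begin{proof}
Let $\varphi$ and $\omega$ belong to $\bar v$, and put $e=e(\omega,\bar u)$. Assertion $(i)$ follows from Lemma \ref{L4} and \eqref{Hy}. We modify $\bar v$ on a null set so that $\bar v(z)\in\mathcal M(\omega(z))$ everywhere. We take $r_0$ so small that no change of $\bar v$ within a cylinder of size $r_0$ lowers the cost. Note that $\bar u$ and $e$ are Lipschitz functions of $(\omega,\bar v)$.

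Fix a cylinder $P\subset Q^d$ of size $r\le r_0$, and let $0<h<d$. Put
$$w^\pm=\chi_P(\delta\bar v)^\pm,\qquad w=w^++w^-,\qquad E^\pm=\{w^\pm>0\},\qquad\rho=\chi_P|\delta\omega|,$$
where $\delta\omega=(0,h,\delta\bar y,\delta\varphi)$. All error terms will be bounded by
$$\mathcal E=h^2+h\int_P\lambda_Pw+\mathcal R(w).$$
For $z\in P$, consider the function $\Psi_z=H(\cdot,\bar v^h(z))-H(\cdot,\bar v(z))$. Its $C^2$ norm on the relevant bounded set is at most $Cw(z)$. Define on $P$, and extend by zero,
$$D=-\Psi_z(\omega),\qquad\tilde D=\Psi_z(\omega^h),\qquad\alpha=\partial_p\Psi_z(\omega),\qquad\beta=\partial_y\Psi_z(\omega).$$
Write $\alpha_\pm=\chi_{E^\pm}\alpha$ and $\beta_\pm=\chi_{E^\pm}\beta$. By \eqref{mono} and \eqref{cross},
\begin{equation}\label{signs}
|\alpha|+|\beta|\le Cw,\qquad\pm\alpha_\pm\ge cw^\pm,\qquad\pm\beta_\pm\ge cw^\pm-C\rho .
\end{equation}

\smallskip\noindent{\bf Step 1.} \emph{The differences of $\bar y$ and $\varphi$.}
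We have $\bar y=e^{-tA}y_0+G[F(z,\bar y,\bar v)]$ and $\varphi=G^*[H_y(\omega,\bar v)]$. On $P$, the time differences of the two sources are $\alpha+O(\rho)$ and $\beta+O(\rho)$. Also $|\delta e^{-tA}y_0|\le Ch$ by \eqref{upper}. Lemma \ref{L2} yields
\begin{equation}\label{diff}
|\delta\bar y-G\alpha|+|\delta\varphi-G^*\beta|\le C(h\lambda_P+K\rho)\quad\text{on }P.
\end{equation}
In particular, $\rho\le C(h\lambda_P+Kw+K\rho)$ on $P$. The norm of $K$ on $L^q(P)$ is at most $2r^2$. For small $r_0$ we thus get
\begin{equation}\label{rho}
\|\rho\|_1\le C(h+\|w\|_1),\qquad\|\rho\|_2\le C(h+\|Kw\|_2).
\end{equation}
By Lemma \ref{L1},
\begin{equation}\label{err}
\int\rho^2+\int\rho Kw\le C\mathcal E .
\end{equation}
Taylor's formula for $\Psi_z$ gives $D+\tilde D=\beta\,\delta\bar y+\alpha\,\delta\varphi+O(hw+\rho^2)$. Inserting \eqref{diff} and using \eqref{err}, we obtain
\begin{equation}\label{sum}
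\int(D+\tilde D)\le2\int\beta\,G\alpha+C\mathcal E .
\end{equation}

\smallskip\noindent{\bf Step 2.} \emph{Four competitors.}
For each sign, replace $\bar v$ by $\bar v^h$ on $E^\pm$. Minimality, \eqref{incr} and Lemma \ref{L1} give
\begin{equation}\label{comp1}
\int_{E^\pm}D\ge\int\beta_\pm G\alpha_\pm-C\mathcal E .
\end{equation}
Next, replace $\bar v(x,t+h)$ by $\bar v(x,t)$ for $(x,t)\in E^\pm$. After translation by $h$, the three functions of Lemma \ref{L4} are the restrictions to $E^\pm$ of
$$\tilde D,\qquad-\partial_p\Psi_z(\omega^h)=-\alpha+O(\rho),\qquad-\partial_y\Psi_z(\omega^h)=-\beta+O(\rho),$$
and the last two are $O(w)$. Both $\mathcal R$ and the bilinear form of $G$ are invariant under this translation. Hence \eqref{incr} and \eqref{err} give
\begin{equation}\label{comp2}
\int_{E^\pm}\tilde D\ge\int\beta_\pm G\alpha_\pm-C\mathcal E .
\end{equation}
Add the four inequalities \eqref{comp1}, \eqref{comp2} and compare with \eqref{sum}. The terms $\int\beta_\pm G\alpha_\pm$ cancel exactly, leaving
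$$-\int\beta_+G\alpha_--\int\beta_-G\alpha_+\le C\mathcal E .$$
By \eqref{signs} and \eqref{err}, we conclude that
\begin{equation}\label{inter}
\mathcal I(P)=\int w^+Gw^-+\int w^-Gw^+\le C\mathcal E .
\end{equation}

\smallskip\noindent{\bf Step 3.} \emph{Absorption of $\mathcal R(w)$.}
Apply Lemma \ref{L3} to $\bar v$ on each $P'\in\mathcal D_j$. Since $\sum_{P'\in\mathcal D_j}\mathcal I(P')\le\mathcal I(P)$, summation over $j$ gives
$$\mathcal R(w)\le Cr\Big(h\int w+\mathcal I(P)\Big).$$
For small $r_0$, \eqref{inter} therefore becomes $\mathcal I(P)\le C(h^2+h\int_P\lambda_Pw)$. Applying Lemma \ref{L3} on $P$ itself, we arrive at
\begin{equation}\label{quad}
\Big(\frac1h\int_P|\delta\bar v|\Big)^2\le C\Big(1+\frac1h\int_P\lambda_P|\delta\bar v|\Big).
\end{equation}

\smallskip\noindent{\bf Step 4.} \emph{Proof of $(ii)$.}
Let $P_s\subset Q^d$, $s\le r_0$, be concentric cylinders of size $s$, and put $X(s)=1+h^{-1}\int_{P_s}|\delta\bar v|$. If $s(z)=\inf\{s:z\in P_s\}$, then $d_{P_s}(z)\ge(s-s(z))/2$ for $s>s(z)$. Average \eqref{quad} over $s\in(s',s'')$ and use Fubini's theorem. This gives
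$$X(s')^2\le C(s''-s')^{-1/4}X(s'').$$
For $s_j=r_0(1-2^{-j-1})$ we get $X(s_j)^2\le C2^{j/4}X(s_{j+1})$. For fixed $h$ the sequence $X(s_j)$ is bounded, so iteration yields
$$X(r_0/2)\le\prod_{j\ge0}\big(C2^{j/4}\big)^{2^{-j-1}}\le C,$$
independently of $h$. By \eqref{rho}, $\int_{P_{r_0/2}}(|\delta\bar v|+|\delta\omega|)\le Ch$. Since $d$ is arbitrary, letting $h\to0$ proves $(ii)$.

\smallskip\noindent{\bf Step 5.} \emph{Sensitivity to a shift of $\varphi$.}
For $0<\tau\le1$ define
$$v_+^\tau=\max\mathcal M(z,\bar y,\varphi+\tau),\qquad v_-^\tau=\min\mathcal M(z,\bar y,\varphi-\tau).$$
These functions are semicontinuous, hence measurable. We claim that there is $c_*>0$ such that
\begin{equation}\label{sand}
\mathcal M(\omega')\subset[v_-^\tau(z),v_+^\tau(z)]\quad\text{if }z\in Q^d\text{ and }|\omega'-\omega(z)|\le c_*\tau .
\end{equation}
This is the usual comparison of maximizers, cf. \cite{To}. If $v'>v^\tau_+$, the maximality of $v_+^\tau$ and \eqref{mono} give
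$$H(\omega',v')-H(\omega',v_+^\tau)\le\big(C|\omega'-\omega(z)|-c\tau\big)(v'-v_+^\tau)<0 .$$
The case $v'<v_-^\tau$ is symmetric.

Now replace $\bar v$ by $v_+^\tau$ on $P$, and let $w=\chi_P(v_+^\tau-\bar v)\ge0$. For this replacement the functions of Lemma \ref{L4} satisfy
$$D\le\tau\alpha,\qquad cw\le\alpha\le Cw,\qquad|\beta|\le Cw,\qquad\beta\ge cw-C\tau,$$
the last inequality by \eqref{cross}. Minimality, \eqref{incr} and Lemma \ref{L1} give
$$0\le C\tau\int w-(c-Cr)\int wGw.$$
For small $r_0$, \eqref{gain} then shows that $\int w\le C\tau r^N$. The same argument applies to $v_-^\tau$, so
\begin{equation}\label{layer}
\int_P(v_+^\tau-v_-^\tau)\le C\tau r^N .
\end{equation}

\smallskip\noindent{\bf Step 6.} \emph{Proof of $(iii)$.}
If the $a_{ij}$ are H\"older continuous, the interior gradient estimate for equations with bounded right-hand side \cite[Chapter IV]{Li} gives $|\nabla_x\bar y|+|\nabla_x\varphi|\le C$ on $Q^{d/2}$. For small $\xi\in\R^N$, \eqref{sand} yields $|\bar v(x+\xi,t)-\bar v(x,t)|\le v_+^\tau-v_-^\tau$ with $\tau=C|\xi|$. By \eqref{layer}, the integral over $P$ is at most $C|\xi|$. This proves $(iii)$.
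\end{proof}

\begin{theorem}\label{T4}
In the setting of Theorem \ref{T3}, assume also $(H5)$. Let $\Gamma$ be the set of $z\in Q$ for which $M(z,\bar y(z),\varphi(z))$ has more than one element. Then $\Gamma$ is closed in $Q$ and has measure zero, and $\bar u$ and $e$ have locally H\"older continuous representatives on $Q\setminus\Gamma$. If the $a_{ij}$ are H\"older continuous, every H\"older exponent below $1$ is allowed, and compact subsets of $\Gamma$ have upper box dimension at most $N$ in $\R^{N+1}$.
\end{theorem}

\begin{proof}
The function $\omega$ is locally H\"older continuous in $Q$ with some exponent $\vartheta>0$. If the $a_{ij}$ are H\"older continuous, every $\vartheta<1$ is allowed. Indeed, $\omega$ is then locally Lipschitz in $x$, while \eqref{upper} gives $|\delta\omega|\le Ch+C\int_0^T\min\{1,h/s\}\,ds$ on $Q^d$.

The graph of $\mathcal M$ is closed, and by Lemma \ref{L5}$(i)$ distinct maximizers are at least $\gamma$ apart. Hence $\Gamma$ is closed in $Q$, and $\bar v$ is continuous on $Q\setminus\Gamma$. By the same lemma, $|\bar v(z)-\bar v(z')|\le C|\omega(z)-\omega(z')|$ locally on $Q\setminus\Gamma$. This gives the H\"older continuity of $\bar u$ and $e$.

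If $z\in Q^d$ and $\dist(z,\Gamma)<s$ with $s$ small, then \eqref{sand} gives $v_+^\tau(z)-v_-^\tau(z)\ge\gamma$ for $\tau=Cs^\vartheta$. By \eqref{layer},
$$|\{z\in P:\dist(z,\Gamma)<s\}|\le Cs^\vartheta.$$
So compact subsets of $\Gamma$ have upper box dimension at most $N+1-\vartheta$.
\end{proof}

\section{The rate of fragmentation for small diffusion}

Let $A=-\varepsilon^2\Delta$ with $0<\varepsilon\le1$, and let $y_0\in C(\overline\Omega)$. Setting $\varepsilon=0$ gives, for each $x\in\Omega$, the problem
$$(P^x)\qquad\int_0^TL(x,t,y,u)\,dt\to\inf,\quad \dot y+f(x,t,y)=u,\quad y(0)=y_0(x),\quad g(x,t,y,u)\le0 .$$
If $(P^x)$ has no solution, its minimizing sequences oscillate ever faster in time. Under $(H4')$, arbitrarily small diffusion replaces this oscillation by a spatial pattern on the scale $\varepsilon$.

\begin{theorem}\label{T5}
Suppose that $(H2)$, $(H3)$ and $(H4')$ hold. For each $\varepsilon$, let $u_\varepsilon$ be any globally optimal control and $e_\varepsilon$ its multiplier. Write $I_d=(d,T-d)$.

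\noindent$(i)$ For each $d>0$ there is $C$, independent of $\varepsilon$, such that
$$|\partial_tu_\varepsilon|(B\times I_d)+\varepsilon|\nabla_xu_\varepsilon|(B\times I_d)\le C|B|$$
for every cube $B\subset\Omega$ of side at least $\varepsilon$ with $\dist(B,\partial\Omega)\ge d$. The same estimate holds for $e_\varepsilon$.

\noindent$(ii)$ Let $\mathcal K\subset\Omega$ be compact, and suppose that for each $x\in\mathcal K$ problem $(P^x)$ has no solution. Then there are $c,d,R,\varepsilon_0>0$ such that
$$\varepsilon|\nabla_xu_\varepsilon|(B\times I_d)\ge c|B|$$
for every $\varepsilon\le\varepsilon_0$ and every cube $B\subset\mathcal K$ of side at least $R\varepsilon$.

Both assertions also hold for the function $v_\varepsilon$ defined by $u_\varepsilon=\sigma(z,y_\varepsilon,v_\varepsilon)$.
\end{theorem}

\begin{proof}
\noindent{\bf Step 1.} \emph{The upper bound.}
The substitution $x=\varepsilon\xi$ gives problem $(P)$ on $\Omega/\varepsilon$ with $A=-\Delta$. The bounds on the data and the constants in $(H4')$ hold uniformly for $\varepsilon\le1$, and $R_*=\infty$. Theorem \ref{T3} therefore applies with constants independent of $\varepsilon$. Cover $(B/\varepsilon)\times I_d$ by at most $C|B|\varepsilon^{-N}$ cylinders of a fixed small size, add the estimates, and return to the variable $x$. This proves $(i)$.

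\smallskip\noindent{\bf Step 2.} \emph{A spatially constant limit.}
By subdivision, it suffices to prove $(ii)$ for cubes of side exactly $R\varepsilon$. If this fails, there are $\varepsilon_j\to0$ and $x_j\to x_0\in\mathcal K$ such that the rescaled optimal controls $u_j(\xi,t)=u_{\varepsilon_j}(x_j+\varepsilon_j\xi,t)$ satisfy
$$|\nabla_\xi u_j|\big((-j/2,j/2)^N\times I_{1/j}\big)\le1/j .$$
Define $v_j$ and $y_j$ by the same rescaling. The rescaled domains exhaust $\R^N$. By Theorem \ref{T3} and the interior H\"older estimates, along a subsequence $v_j\to v$ a.e. and $y_j\to y$ locally uniformly in $\R^N\times(0,T)$.

The Dirichlet kernels converge to the Gauss kernel and are dominated by it. Passing to the limit in Duhamel's formula, we find that $y$ is the bounded solution of
$$y_t-\Delta y+f(x_0,t,y)=u:=\sigma(x_0,t,y,v),\qquad y(0)=y_0(x_0).$$
The limit $u$ does not depend on $\xi$. By uniqueness of bounded solutions neither does $y$, and then neither does $v$. The same conclusion follows if we start from $v_j$ instead of $u_j$. Thus $(y,u)$ is feasible for $(P^{x_0})$. Since that problem has no solution, there is a control $\hat v:(0,T)\to V$, with state $\hat y$, whose cost is lower by some $\gamma>0$.

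\smallskip\noindent{\bf Step 3.} \emph{Comparison on a large ball.}
Let $S$ be the ball of radius $s\ge1$ about the origin. Define $v'_j=\hat v$ on $S\times(0,T)$ and $v'_j=v_j$ elsewhere, and let $y'_j$ be its state. As in Step 2, $(y'_j,v'_j)$ converges to a solution $(y',v')$ of the limit equation.

The estimate $|\zeta|\le CG|\alpha|$ from the proof of Lemma \ref{L4} holds on the rescaled domains and on $\R^N$. Together with \eqref{upper} it gives
$$|y'_j-y_j|\le Ce^{-\dist(\xi,S)},\qquad|y'-\hat y|\le Ce^{-\dist(\xi,\R^N\setminus S)},$$
with $C$ independent of $j$ and $s$. By the optimality of $v_j$ and dominated convergence,
$$0\le\int_0^T\!\!\int_{\R^N}\big[\Lambda(x_0,t,y',v')-\Lambda(x_0,t,y,v)\big]\,d\xi\,dt\le-\gamma|S|+Cs^{N-1}.$$
This is false for large $s$, which proves $(ii)$.
\end{proof}

\begin{example}\label{E2}
Let $L=y^2-\frac12u^2$, $f=y$, $g=(u-y)^2-1$, $y_0=0$ and $T>2$. By Example \ref{E1} and Lemma \ref{L5}$(iii)$, all our hypotheses hold. In $(P^x)$ we have $\dot y=u-y\in[-1,1]$. With $a=|y(T)|$, the cost equals
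$$\frac12\int_0^T(y^2-\dot y^2)\,dt-\frac{a^2}2\ \ge\ \frac{a^3}6-\frac{a^2}2-\frac T2\ \ge\ -\frac23-\frac T2 .$$
This value is approached by a fine sawtooth on $(0,T-2)$ followed by $\dot y=1$. It is not attained, because equality requires both $|\dot y|=1$ a.e. and $y=0$ on $(0,T-2)$.

For $\varepsilon>0$, optimal controls exist and $u_\varepsilon-y_\varepsilon$ takes only the values $\pm1$. By Theorem \ref{T5}, on any fixed interior cube and for small $d$ and $\varepsilon$, the spatial perimeter of the two phases, integrated over $I_d$, is of exact order $1/\varepsilon$. The mean number of switchings in $I_d$ stays bounded. In particular, $BV_{\rm loc}$ in Theorem \ref{T3} cannot be replaced by $W^{1,1}_{\rm loc}$, and the dimension bound in Theorem \ref{T4} is attained.
\end{example}

\begin{remark}
If $L_{uu}>0$ and $U$ is an interval, then $(H4')$ and $(H5)$ hold and $\Gamma$ is empty. Theorem \ref{T4} then gives the interior H\"older continuity known from \cite{RT} and \cite[Theorem 4.1]{KK}. Those results reach the boundary, and \cite{KK} allows unbounded sets $U$. Our estimates are interior and require $(H3)$.

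Local optimality in $L^\infty$, as used in \cite{KK}, gives no regularity in the nonconvex case. Take the data of Example \ref{E2} with $T$ so small that $|y+\varphi|\le\frac12$ for all controls, and use $v=u-y\in[-1,1]$ as the control variable. Let $\bar v$ be any measurable function with values $\pm1$. For $\|v-\bar v\|_\infty\le\frac12$ we have $D\ge\frac14|v-\bar v|$, while the other terms in \eqref{incr} are $O(\|v-\bar v\|_2^2)$. Every such $\bar v$ is therefore locally optimal in $L^\infty$.
\end{remark}

\end{document}
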